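\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Nonparametric Confidence Regions for Level Sets:\\
An Elementary Proof and the Exact Bandwidth Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the coverage theorem of Qiao and Polonik
(2019) for large sample confidence regions for a density isosurface. The
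proof uses neither a Gaussian approximation of the empirical process nor
the extreme value theory of Gaussian fields. Instead, the rescaled area of
the set on which the estimation error is large and nearly critical is shown
to be asymptotically Poisson, by a computation at a single point. The
argument covers all bandwidths admitted in the original statement. It also
shows that this statement needs a correction for very small bandwidths and
in dimension one, and it supplies valid critical values in both cases.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on
$\R^d$, and fix a level $c>0$ whose isosurface
\[
\M=\{x\in\R^d:\ f(x)=c\}
\]
is not empty. The aim is a random set, computed from $X_1,\dots,X_n$, that
contains all of $\M$ with probability close to $1-\alpha$. We work with the
kernel estimator and its de-biased version,
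\[
\wh f(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big),\qquad
\wh f^{\,bc}=\wh f-\tfrac12\mu h^2\Delta\wh f_l .
\]
Here $\mu=\int y_1^2K(y)\,dy$, $\Delta$ is the Laplacian, and $\wh f_l$ is
the kernel estimator with a second bandwidth $l$. The main result of Qiao
and Polonik (2019, Theorem 2.1) gives an explicit half-width $\wh a$ for
which $\{x:|\wh f^{\,bc}(x)-c|\le\wh a\}$ has asymptotic coverage
$1-\alpha$. It amounts to a limit theorem for $\max_\M|\wh f^{\,bc}-f|$, in
the tradition of Bickel and Rosenblatt (1973).

The original proof has three stages. The maximum is coupled with that of a
Gaussian field by a theorem of Chernozhukov et al.\ (2014). This field is
replaced by a stationary one, following Rosenblatt (1976). Then the theorem
of Qiao and Polonik (2018) on Gaussian extremes over manifolds is applied.
That theorem and its extension by Qiao (2021) combine the double sum theory
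in Piterbarg (1996) with fine partitions of the manifold. Recent work on
related problems, such as Chang et al.\ (2026), also proceeds by Gaussian
approximation and a partition into cells.

The route taken here is direct. After Poissonizing the sample size, consider
the points of $\M$ where the standardized error exceeds a high level and its
tangential gradient is small. Given that one point is of this kind, the
error nearby has a deterministic shape to first order, and the nearby points
of this kind fill a ball of known radius. The total area $W$ of such points,
measured in units of that ball, therefore satisfies
$\E[We^{-xW}]\approx e^{-x}\,\E W\,\E e^{-xW}$. This is the differential
equation of the Poisson Laplace transform, and the theorem follows. No
two-point estimate is needed. Besides basic properties of Poisson processes,
the probabilistic tools are Bernstein's inequality and the Berry--Esseen
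theorem in $\R^d$.

The ingredients have a history. The closest precedent is Rabinowitz and
Siegmund (1997), who approximate the tail of the maximum of a smoothed
Poisson field by evaluating the expected number of local maxima under an
exponential change of measure. Our function $\Lambda_n$ below is a formula
of that type. Related changes of measure appear in Siegmund and Yakir
(2000), Nardi et al.\ (2008) and Chan (2009), and combining a tilt with a
normal approximation is Cram\'er's classical method. The variable $W$ is the
counting integral of Kac (1943), with the Jacobian replaced by its typical
value and the limit not taken. The study of maxima through sojourns and
clump sizes follows Berman (1982) and Aldous (1989). The shape of a high
peak is classical for Gaussian fields (Lindgren, 1972). The characterization
of the Poisson law is the one behind the method of Chen (1975), which
Beliaev and Hegde (2026) apply to high maxima of the Bargmann--Fock field.
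For Poissonization in level set estimation see Mason and Polonik (2009).

By combining these ideas we
\begin{itemize}
\item[(i)] prove the coverage theorem from textbook results;
\item[(ii)] find the asymptotic coverage for every bandwidth sequence in the
original statement, and thereby the exact range in which that statement is
true for $d\ge2$;
\item[(iii)] give critical values that are valid outside this range, and
for $d=1$.
\end{itemize}

Section~\ref{sec:results} states the results and compares them with the
original formulation. Section~\ref{sec:conclusion} has brief concluding
comments, and Section~\ref{sec:proofs} contains the proofs. The standard
results that we use are stated in the Appendix.

\section{Confidence regions based on the limit law of the maximal deviation}
\label{sec:results}

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is
bounded away from zero and infinity.

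\medskip\noindent{\sc Assumptions:}
\begin{itemize}
\item[\textbf{(F1)}] $f\in C^4(\R^d)$, and its derivatives of orders
$0,\dots,4$ are bounded.
\item[\textbf{(F2)}] $\nabla f$ does not vanish on $\M$.
\item[\textbf{(K)}] $K\in C^4(\R^d)$ integrates to one and vanishes outside
$[-1,1]^d$. It is symmetric, in the sense that $K(-y)=K(y)$ and, for some
$\lambda>0$,
\begin{equation}\label{eq:sym}
\int yy^TK(y)\,dy=\mu\,\Id,\qquad
\int\nabla K\,\nabla K^T=\lambda\|K\|_2^2\,\Id .
\end{equation}
\item[\textbf{(H1)}] $h\to0$ and $nh^d/\log n\to\infty$.
\item[\textbf{(H2)}] $l\to0$, \ $nl^d/\log n\to\infty$, \
$(h/l)^{(d+4)/2}\log n\to0$, \ and \ $l^2\sqrt{nh^{d+4}\log n}\to0$.
\end{itemize}

\begin{remark}
a) (H1) and (H2) are the conditions (H1)$^0$ and (H2)$^0$ of Qiao and
Polonik (2019), and (F1), (F2) follow from their conditions with the same
names. Their moment condition and their assumption (A), which asks for $d$
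derivatives of $f$ and $K$, are not needed.

b) The identities \eqref{eq:sym} spell out how symmetry of $K$ is used in
that paper: the first underlies the bias correction, and the second is used
to compute the constant in the critical value. Both hold if $K$ is invariant
under permutations and sign changes of the coordinates.

c) For large $n$, (H2) gives $h\le l$ and hence $nh^{d+8}\le1$, while (H1)
gives $nh^d\ge1$. So $h$ lies between two negative powers of $n$, and
$\log h^{-1}\asymp\log n$.
\end{remark}

Let $r=d-1$, let ``area'' mean $r$-dimensional Hausdorff measure, and put
\[
V=\area(\M),\qquad \sigma^2=c\,nh^d\|K\|_2^2,\qquad
D_n=\frac{nh^d}{\sigma}\max_{x\in\M}|\wh f^{\,bc}(x)-c| .
\]
The confidence region with critical value $q$ is
\[
\wh C_n(q)=\Big\{x\in\R^d:\ |\wh f^{\,bc}(x)-c|\le
q\sqrt{c\|K\|_2^2/(nh^d)}\Big\},
\]
so that $\M\subset\wh C_n(q)$ if and only if $D_n\le q$.

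\subsection{Dimension two and higher}

Let $\wh V$ be an estimator of $V$. With $u_0=\sqrt{2r\log h^{-1}}$,
$s_K^2=\lambda/2$ and $z=-\log\{-\frac12\log(1-\alpha)\}$, the critical
value of Qiao and Polonik is
\begin{equation}\label{eq:b}
\wh b=u_0+\frac1{u_0}\bigg[z+\Big(\frac d2-1\Big)\log\log h^{-1}
+\log\frac{(2r)^{d/2-1}s_K^{\,r}\,\wh V}{\sqrt2\,\pi^{d/2}}\bigg].
\end{equation}
Let $b$ be the same expression with $V$ in place of $\wh V$. To cover small
bandwidths we also need
\[
\psi(\theta)=\frac1{\|K\|_2^2}\int\big(e^{\theta K}-1-\theta K\big),\qquad
I_n(u)=\sup_{\theta\in\R}\big\{\theta u-\sigma^2\psi(\theta/\sigma)\big\},
\qquad \gamma=\frac{\int K^3}{\int K^2}.
\]
The function $\psi$ is smooth and strictly convex, with
$\psi(\theta)=\theta^2/2+\gamma\theta^3/6+O(\theta^4)$, and $I_n(u)$ is
$\sigma^2$ times its Legendre transform at $u/\sigma$. Since
$u_0/\sigma\to0$ by (H1), we have, uniformly in $|u|\le2u_0$,
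\begin{equation}\label{eq:I}
I_n(u)=\frac{u^2}2-\frac{\gamma u^3}{6\sigma}
+O\Big(\frac{u^4}{\sigma^2}\Big),\qquad I_n'(u)=u\,(1+o(1)).
\end{equation}
On $J_n=[u_0/2,\,2u_0]$ define
\begin{equation}\label{eq:Lambda}
\Lambda_n(u)=\frac{V\lambda^{r/2}u^{r-1}}{(2\pi)^{d/2}h^r}
\Big(e^{-I_n(u)}+e^{-I_n(-u)}\Big).
\end{equation}
By \eqref{eq:I}, uniformly on $J_n$,
\begin{equation}\label{eq:Lprop}
\log\Lambda_n(u)=\tfrac12(u_0^2-u^2)+o(u_0^2),\qquad
(\log\Lambda_n)'(u)=-u\,(1+o(1)).
\end{equation}
Thus, for large $n$, $\Lambda_n$ is decreasing and takes any given positive
value at exactly one point $u\sim u_0$. Let $\widetilde b$ be the solution
in $J_n$ of $\Lambda_n(u)=-\log(1-\alpha)$ when $V$ is replaced by $\wh V$
in \eqref{eq:Lambda}, with $\widetilde b=u_0$ if there is no solution.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<\alpha<1$. Assume (F1), (F2), (K), (H1) and (H2), and let
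$\wh V\to V$ in probability.
\begin{itemize}
\item[(a)] If $nh^d/(\log n)^3\to\infty$, then
\begin{equation}\label{eq:cover}
\lim_{n\to\infty}\PP\big(\M\subset\wh C_n(\wh b)\big)=1-\alpha .
\end{equation}
\item[(b)] Without this additional condition,
\[
\PP\big(\M\subset\wh C_n(\wh b)\big)=(1-\alpha)^{\chi_n}+o(1),\qquad
\chi_n=\tfrac12e^{b^2/2}\big(e^{-I_n(b)}+e^{-I_n(-b)}\big),
\]
so \eqref{eq:cover} holds if and only if $\chi_n\to1$. If $\gamma\ne0$, in
particular if $K\ge0$, then $\chi_n$ may be replaced by
$\cosh\{\gamma u_0^3/(6\sigma)\}$, and the condition in (a) is necessary for
\eqref{eq:cover}.
\item[(c)] Also without the additional condition,
$\PP\big(\M\subset\wh C_n(\widetilde b)\big)\to1-\alpha$.
\end{itemize}
\end{theorem}

\begin{remark}
a) Qiao and Polonik state \eqref{eq:cover} without the condition in (a).
Part (b) proves their assertion in every case where it is true, and shows
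that it can fail. For instance, $h^d=(\log n)^2/n$ and $l=n^{-1/(2d)}$
satisfy (H1) and (H2), but for $K\ge0$ the coverage of $\wh C_n(\wh b)$ then
tends to zero. For such bandwidths the error of the Gaussian coupling is not
negligible. Part (c) restores the conclusion under exactly the original
bandwidth assumptions.

b) The condition in (a) holds for every $h\asymp n^{-\beta}$ allowed by
(H1). A similar condition with a cubed logarithm occurs for histograms in
Diaconis and Freedman (1982).
\end{remark}

\subsection{Dimension one}

For $d=1$ the set $\M$ is finite, and $V$ is its cardinality $N$. Let $\Phi$
be the standard normal distribution function.

\begin{theorem}\label{thm:one}
Let $d=1$ and $0<\alpha<1$. Assume (F1), (F2), (K), (H1) and (H2), and let
$\wh N\to N$ in probability. Then
\[
\PP\big(\M\subset\wh C_n(\wh q)\big)\to1-\alpha,\qquad\text{where}\quad
\wh q=\Phi^{-1}\Big(\tfrac12+\tfrac12(1-\alpha)^{1/\wh N}\Big).
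\]
The estimator $\wh N=\#\{x:\wh f(x)=c\}$ is consistent whenever $h\to0$ and
$nh^3\to\infty$.
\end{theorem}

\begin{remark}
a) The original statement has the one-sided quantile
$\Phi^{-1}((1-\alpha)^{1/\wh N})$. By \eqref{eq:d1} below, for consistent
$\wh N$ its limiting coverage is $\max\{0,\,2(1-\alpha)^{1/N}-1\}^N$, which
is less than $1-\alpha$.

b) Consistency of $\wh N$ is the case $d=1$ of the hypothesis on $\wh V$. We
do not claim it for $\#\{\wh f=c\}$ unless $nh^3\to\infty$. For smaller $h$,
one can count the crossings of a kernel estimator with bandwidth $n^{-1/5}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Two features of the kernel make the Gaussian theory unnecessary. Its
smoothness gives high peaks a common shape, so that they can be counted by
measuring an area. Its compact support makes distant parts of the
Poissonized estimator exactly independent. The argument does not reprove the
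general Gaussian theorems cited in the Introduction, which allow rough paths
and dependence of unbounded range. It also does not concern the bootstrap
regions of Qiao and Polonik (2019).

\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large, $C$ denotes constants independent of $n$ and of
the points considered, and $B(t,\delta)$ is a closed Euclidean ball.

\subsection{Proof of Theorem~\ref{thm:main}}

All three parts come from the following result, which is proved in
Sections~\ref{sec:reduction} and \ref{sec:limit}.

\begin{theorem}\label{thm:limit}
Let $d\ge2$ and assume (F1), (F2), (K), (H1) and (H2). Then
\[
\sup_{u\in J_n}\big|\PP(D_n\le u)-e^{-\Lambda_n(u)}\big|\to0 .
\]
\end{theorem}

By \eqref{eq:Lprop}, a shift of $u$ by $o(1/u_0)$ multiplies $\Lambda_n(u)$
by $1+o(1)$, and so changes $e^{-\Lambda_n(u)}$ by $o(1)$. Hence, if
$q_n\sim u_0$ is deterministic and $\wh q_n=q_n+o_P(1/u_0)$, then
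\begin{equation}\label{eq:random}
\PP(D_n\le\wh q_n)=e^{-\Lambda_n(q_n)}+o(1).
\end{equation}
Let $q_n$ solve $\Lambda_n(q_n)=-\log(1-\alpha)$. Consistency of $\wh V$ and
\eqref{eq:Lprop} give $\widetilde b=q_n+o_P(1/u_0)$, which proves (c).

Next, $\wh b=b+o_P(1/u_0)$. Squaring the formula for $b$ gives
\[
e^{b^2/2}\sim
\frac{e^z\,u_0^{\,r-1}s_K^{\,r}V}{\sqrt2\,\pi^{d/2}h^r}
\sim e^z\,\frac{V\lambda^{r/2}b^{r-1}}{(2\pi)^{d/2}h^r}.
\]
Therefore $\Lambda_n(b)\sim2e^{-z}\chi_n=-\chi_n\log(1-\alpha)$, and
\eqref{eq:random} yields the formula in (b). The condition in (a) is
equivalent to $u_0^3/\sigma\to0$. By \eqref{eq:I} it implies $\chi_n\to1$,
which proves (a).

Finally let $\gamma\neq0$ and $\tau_n=\gamma u_0^3/(6\sigma)$. By
\eqref{eq:I}, $b^2/2-I_n(\pm b)\sim\pm\tau_n$. Along any subsequence on
which $\tau_n$ converges in $[-\infty,\infty]$, the sequences $\chi_n$ and
$\cosh\tau_n$ thus have the same limit in $[1,\infty]$. That limit is $1$
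only if $\tau_n\to0$. This completes (b).\qed

\subsection{Reduction to a Poisson field}\label{sec:reduction}

In this subsection $d\ge1$. Let $\nu$ be Poisson with mean $n$ and
independent of the $X_i$. Put $T=h^{-1}\M$ and
\[
Z(t)=\frac1\sigma\bigg\{\sum_{i=1}^{\nu}K\Big(\frac{X_i}h-t\Big)
-n\,\E K\Big(\frac{X_1}h-t\Big)\bigg\},\qquad t\in\R^d .
\]
As $f$ is Lipschitz and integrable, it vanishes at infinity, and so $\M$ is
compact. For $t\in T$ the points $X_i/h-t$, $i\le\nu$, form a Poisson
process with intensity
\begin{equation}\label{eq:intensity}
m_t(y)=nh^df(ht+hy)=\frac{\sigma^2}{\|K\|_2^2}\,(1+O(h)),
\end{equation}
uniformly for $t\in T$ and bounded $y$. Since $e^x-1-x\ge0$, fact (P) of the
Appendix gives, uniformly in $t\in T$ and $\theta\in\R$,
\begin{equation}\label{eq:mgf}
\log\E e^{\theta Z(t)}=\sigma^2\psi(\theta/\sigma)\,(1+O(h)).
\end{equation}

\begin{lemma}\label{lem:crude}
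Let $G\in C^1(\R^d)$ have compact support, let $g\in\{h,l\}$, and let
$n'\in\{n,\nu\}$. There is a constant $C$ such that, with probability
$1-O(n^{-4})$,
\[
\sup_{\dist(x,\M)\le1}\bigg|\sum_{i=1}^{n'}G\Big(\frac{X_i-x}g\Big)
-n\,\E G\Big(\frac{X_1-x}g\Big)\bigg|\le C\sqrt{ng^d\log n}.
\]
\end{lemma}

\begin{proof}
We have $n\E G^2((X_1-x)/g)=O(ng^d)$ and $\log n=o(ng^d)$. So by Bernstein's
inequality (B), for $C$ large, the bound fails at a given $x$ with
probability $O(n^{-2d-4})$. Take a union bound over a grid of mesh $n^{-2}$,
which has $O(n^{2d})$ points. Outside the exponentially unlikely event
$\{n'>2n\}$, the function of $x$ has Lipschitz constant $O(n/g)=O(n^2)$, so
passing from the grid to all $x$ costs $O(1)$.
\end{proof}

\begin{lemma}\label{lem:reduce}
$D_n=\max_T|Z|+o_P(1/\sqrt{\log n})$.
\end{lemma}

\begin{proof}
By Taylor's formula and (K), $\E\wh f=f+\frac12\mu h^2\Delta f+O(h^4)$ and
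$\E\Delta\wh f_l=\Delta f+O(l^2)$ uniformly. Apply Lemma~\ref{lem:crude}
with $G=\Delta K$, $g=l$ and $n'=n$. As $h\le l$, we get
\[
\max_\M\big|(\wh f^{\,bc}-f)-(\wh f-\E\wh f)\big|
=O_P\bigg(h^2l^2+h^2\sqrt{\frac{\log n}{nl^{d+4}}}\bigg),
\]
which is $o_P((nh^d\log n)^{-1/2})$ by (H2).

It remains to compare $Z$ with $Z^0(t)=(nh^d/\sigma)(\wh f-\E\wh f)(ht)$.
The two differ only through the $|\nu-n|$ observations with indices between
$n$ and $\nu$. Fix $L,\eta>0$, and let
$k=\lceil\eta\sigma/\sqrt{\log n}\rceil$, which tends to infinity. There are
$O(h^{-d})$ cubes of side $3h$ such that each window $x+[-h,h]^d$, $x\in\M$,
lies in one of them. Given $\nu$ with $|\nu-n|\le L\sqrt n$, the probability
that some cube contains $k$ or more of these observations is at most
\[
Ch^{-d}\binom{|\nu-n|}{k}(Ch^d)^k
\le Ch^{-d}\Big(\frac{eCL\sqrt n\,h^d}{k}\Big)^k\le Ch^{-d+k/3}\to0,
\]
because the ratio in parentheses is $O(\sqrt{h^d\log n})=o(h^{1/3})$. If no
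cube does, then $\max_T|Z-Z^0|\le\eta\|K\|_\infty/\sqrt{\log n}$. Since
$\PP(|\nu-n|>L\sqrt n)\le L^{-2}$, and $L,\eta$ are arbitrary, the lemma
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:limit}

Fix a sequence $u=u_n\in J_n$ with $\Lambda_n(u)\to\Lambda\in(0,\infty)$.
Then $u\sim u_0$ by \eqref{eq:Lprop}. Let $\omega$ be the volume of the unit
ball of $\R^r$, and set
\[
R=2\sqrt d,\qquad
\varepsilon=\Big(\frac{u_0}\sigma+\frac1{u_0}\Big)^{1/d},\qquad
a=\frac{\varepsilon}{\lambda u},\qquad
p=\frac{\omega\varepsilon^r}{(2\pi)^{d/2}\lambda^{r/2}\,u}.
\]
The choice of $\varepsilon$ ensures that $\varepsilon\to0$ and
\begin{equation}\label{eq:small}
\sigma^{-1}+u^{-2}\sim\varepsilon^d/u=o(p).
\end{equation}

By (F1) and (F2), $T$ is a compact $C^2$ hypersurface without boundary, of
area $Vh^{-r}$. Let $P_t$ be the orthogonal projection onto its tangent
space $\nabla f(ht)^\perp$ at $t$. We shall show that $W$ is asymptotically
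Poisson, where
\[
\A=\{t\in T:\ |Z(t)|>u,\ |P_t\nabla Z(t)|\le\varepsilon\},\qquad
W=\frac{\area(\A)}{\omega a^r}.
\]

First we record that $T$ is almost flat. The gradient of $f$ is Lipschitz
and bounded away from zero on $\M$. Together with a Taylor expansion of
$0=f(hs)-f(ht)$, this gives
\begin{equation}\label{eq:flat}
\|P_s-P_t\|\le Ch|s-t|,\qquad |(\Id-P_t)(s-t)|\le Ch|s-t|^2
\qquad(s,t\in T).
\end{equation}
By the implicit function theorem, inside $B(t,R)$ the surface $T$ is a graph
of slope $O(h)$ over its tangent plane at $t$. Hence
\begin{equation}\label{eq:area}
\area\big(T\cap B(t+w,\delta)\big)\sim\omega\delta^r,
\end{equation}
uniformly over $t\in T$, $0<\delta\le R/3$ and tangent vectors $w$ at $t$
with $|w|\le2\delta$.

Next, apply Lemma~\ref{lem:crude} to $K$ and its derivatives up to order
three. It gives an event $\Omega_n$ of probability $1-O(n^{-4})$ on which
$Z$ and its derivatives up to order three are bounded by $Cu$ within
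distance $R$ of $T$. On $\Omega_n$, for $s,t\in T$ with $|s-t|\le R$,
Taylor's formula and \eqref{eq:flat} give
\begin{equation}\label{eq:lip}
\begin{split}
|P_s\nabla Z(s)-P_t\nabla Z(t)|&\le Cu|s-t|,\\
|Z(s)-Z(t)|&\le|P_t\nabla Z(t)|\,|s-t|+Cu|s-t|^2 .
\end{split}
\end{equation}

The shape of a high peak will be
$\rho(v)=\|K\|_2^{-2}\int K(y-v)K(y)\,dy$. Integration by parts and
\eqref{eq:sym} give $\nabla^2\rho(0)=-\lambda\,\Id$. Also $|\rho(v)|<1$ for
$v\ne0$ by the Cauchy--Schwarz inequality, since a nonzero function of
compact support is not proportional to a nontrivial translate of itself.

Split the event $\{t\in\A\}$ into $E_t^+$ and $E_t^-$ according to the sign
of $Z(t)$.

\begin{lemma}\label{lem:tilt}
Uniformly in $t\in T$, for either sign, and for fixed $v\in\R^d$ and
$\eta>0$,
\begin{itemize}
\item[(i)] $\PP(E_t^\pm)\sim p\,e^{-I_n(\pm u)}$;
\item[(ii)] $\PP\big(|Z(t)|\le u+\varepsilon/u\ \big|\ E_t^\pm\big)\to0$;
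\item[(iii)]
$\PP\big(|Z(t+v)/u\mp\rho(v)|>\eta\ \big|\ E_t^\pm\big)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
We treat $E=E_t^+$. For $E_t^-$ replace $K$ by $-K$, which turns $I_n(u)$
into $I_n(-u)$ and leaves $\sigma,\lambda,\rho$ unchanged.

Let $\theta=I_n'(u)\sim u$ be the maximizer in the definition of $I_n(u)$,
so that $\sigma\psi'(\theta/\sigma)=u$. Define $\Q$ by
$d\Q/d\PP=e^{\theta Z(t)}/\E e^{\theta Z(t)}$. The error term in
\eqref{eq:mgf} is $O(hu^2)=o(1)$, so
\begin{equation}\label{eq:lr}
\frac{d\PP}{d\Q}=e^{-I_n(u)+o(1)}\,e^{-\theta(Z(t)-u)},
\end{equation}
with a deterministic $o(1)$. By (P), under $\Q$ the points $X_i/h-t$ form a
Poisson process with intensity $e^{\theta K/\sigma}m_t$. Using
\eqref{eq:intensity} and $\theta/\sigma\to0$, we find
\begin{align*}
\E_\Q Z(t+v)&=\sigma^{-1}\!\int K(\cdot-v)\,(e^{\theta K/\sigma}-1)\,m_t
=u\rho(v)+o(u),\\
\E_\Q Z(t)&=\sigma\psi'(\theta/\sigma)+O(hu)=u+o(1),\\
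\E_\Q\nabla Z(t)&=-\sigma^{-1}\!\int\nabla K\,(e^{\theta K/\sigma}-1)\,m_t
=O(hu)=o(1).
\end{align*}
The last line uses that $\nabla K\,(e^{\theta K/\sigma}-1)$ is odd. In the
same way $\operatorname{Var}_\Q Z(t+v)\to1$ and, by (K), the
$\Q$-covariance matrix of
\[
Y=\big(Z(t)-u,\ P_t\nabla Z(t)\big)\in\R\times\R^r
\]
tends to $\operatorname{diag}(1,\lambda,\dots,\lambda)$. Here the tangent
space is identified with $\R^r$ by an orthonormal basis.

Write the tilted Poisson process as a superposition of
$\lceil\sigma^2\rceil$ independent, identically distributed Poisson
processes. Each has bounded intensity, so $Y-\E_\Q Y$ is a sum of
$\lceil\sigma^2\rceil$ centered i.i.d.\ vectors with third absolute moments
$O(\sigma^{-3})$. By the Berry--Esseen theorem (BE), on convex sets the law
of $Y$ is within $O(1/\sigma)=o(p)$ of the normal law with the same mean and
covariance. The density of this normal law is bounded, and it tends to
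$(2\pi)^{-d/2}\lambda^{-r/2}$ uniformly on sets shrinking to the origin.
Apply this to the cylinder $(0,x/\theta]\times\{|y|\le\varepsilon\}$, whose
volume is $x\omega\varepsilon^r/\theta$. For
$H(x)=p^{-1}\Q\big(E\cap\{\theta(Z(t)-u)\le x\}\big)$ we obtain
\[
H(x)\to x\ \text{ for each }x\ge0,\qquad
H(x)\le Cx+o(1)\ \text{ uniformly in }x\ge0 .
\]
By Fubini's theorem and dominated convergence,
\[
\E_\Q\big[e^{-\theta(Z(t)-u)}\mathbf 1_E\big]
=p\int_0^\infty e^{-x}H(x)\,dx\sim p .
\]
With \eqref{eq:lr} this proves (i).

Since $Z(t)>u$ on $E$, (i) and \eqref{eq:lr} show that
$\PP(F\mid E)\le2\,\Q(F\cap E)/p$ for every event $F$. For the event in
(ii), this bound is $2H(\theta\varepsilon/u)\to0$. For the event in (iii),
Chebyshev's inequality gives $\Q(F)=O(u^{-2})$, which is $o(p)$ by
\eqref{eq:small}.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $U_t=\area(\A\cap B(t,R))/(\omega a^r)$. Given $t\in\A$, we have
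$U_t\to1$ in probability, uniformly in $t\in T$.
\end{lemma}

\begin{proof}
Take any sequence $t=t_n\in T$ and condition on $E_t^+$. The case of $E_t^-$
is the same with $-Z$ in place of $Z$. By Lemma~\ref{lem:tilt}(i),
\eqref{eq:I} and \eqref{eq:small}, we have
$\PP(E_t^\pm)\ge\sigma^{-1}e^{-u_0^2}=\sigma^{-1}h^{2r}\ge n^{-3}$. So
$\Omega_n$ still has probability tending to one after conditioning.

On $\Omega_n$ the function $Z(t+\cdot)/u$ lies in a fixed compact subset of
$C^2(B(0,R))$, by the Arzel\`a--Ascoli theorem. The members of this set at
$C^2$-distance at least $\eta$ from $\rho$ form a compact set, which is
covered by finitely many of the open sets $\{g:|g(v)-\rho(v)|>1/k\}$. By
parts (ii) and (iii) of Lemma~\ref{lem:tilt}, there is therefore a sequence
$\eta_n\to0$ such that, with conditional probability tending to one,
$\Omega_n$ occurs and
\begin{equation}\label{eq:shape}
Z(t)>u+\varepsilon/u,\qquad
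\|Z(t+\cdot)/u-\rho\|_{C^2(B(0,R))}\le\eta_n .
\end{equation}

The rest of the argument is deterministic. If $t+v\in\A$ and $|v|\le R$,
then $|\rho(v)|>1-\eta_n$. This forces $|v|\le\delta_n$ for a fixed sequence
$\delta_n\to0$, which we may take to be at least $3a$. On $B(t,\delta_n)$ we
have $\nabla^2Z=-\lambda u\,\Id+o(u)$. Put $w=P_t\nabla Z(t)/(\lambda u)$,
so that $|w|\le a$. For $s=t+v\in T$ with $|v|\le\delta_n$, \eqref{eq:flat}
gives
\[
P_s\nabla Z(s)=P_t\nabla Z(s)+O(hu|v|)=\lambda u\,\big(w-v+o(|v|)\big).
\]
The condition $|P_s\nabla Z(s)|\le\varepsilon$ thus reads
$|v-w+o(|v|)|\le a$. It implies $|v|\le3a$, and for such $v$ the error term
is $o(a)$. Moreover, for $|v|\le3a$, \eqref{eq:lip} gives
$|Z(s)-Z(t)|=O(\varepsilon^2/u)$, so the condition $Z(s)>u$ holds
automatically by \eqref{eq:shape}. Consequently
\[
T\cap B\big(t+w,\,a-o(a)\big)\ \subset\ \A\cap B(t,R)\ \subset\
T\cap B\big(t+w,\,a+o(a)\big),
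\]
and \eqref{eq:area} gives $U_t=1+o(1)$.
\end{proof}

\noindent\emph{The Poisson limit.}
By Lemma~\ref{lem:tilt}(i) and \eqref{eq:Lambda}, uniformly in $t\in T$,
\begin{equation}\label{eq:rate}
\frac{\PP(t\in\A)}{\omega a^r}\sim\frac{\Lambda_n(u)}{Vh^{-r}}
\sim\frac{\Lambda}{\area(T)} .
\end{equation}
In particular $\E U_t=O(h^r)\to0$. The event $\{t\in\A\}$ depends only on
the points $X_i/h$ in the cube $t+[-1,1]^d$. By the choice of $R$, the
variable $W-U_t$ depends only on the points outside this cube. The two are
therefore independent. Let $\varphi_n(x)=\E e^{-xW}$. Using
Lemma~\ref{lem:ball}, then independence, and then $\E U_t\to0$, we get
\[
\E\big[e^{-xW}\,\big|\,t\in\A\big]=e^{-x}\,\E e^{-x(W-U_t)}+o(1)
=e^{-x}\varphi_n(x)+o(1),
\]
uniformly for $t\in T$ and bounded $x\ge0$. By Fubini's theorem and
\eqref{eq:rate},
\[
-\varphi_n'(x)=\E\big[We^{-xW}\big]
=\int_T\frac{\PP(t\in\A)}{\omega a^r}\,
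\E\big[e^{-xW}\,\big|\,t\in\A\big]\,dt
=\Lambda e^{-x}\varphi_n(x)+o(1),
\]
where $dt$ is the area measure. So the derivative of
$\varphi_n(x)\exp\{\Lambda(1-e^{-x})\}$ tends to zero uniformly for bounded
$x\ge0$. As $\varphi_n(0)=1$, it follows that
$\varphi_n(x)\to\exp\{-\Lambda(1-e^{-x})\}$. Hence $W$ converges in
distribution to the Poisson law with mean $\Lambda$.

\medskip\noindent\emph{From $W$ to the maximum.}
Let $S=\max_T|Z|$. If $S\le u$, then $W=0$. Suppose instead that
$S>u+\varepsilon/u$ and that $\Omega_n$ occurs. At a point $t$ where $S$ is
attained we have $P_t\nabla Z(t)=0$. By \eqref{eq:lip}, $\A$ then contains
$T\cap B(t,\kappa a)$ for a small constant $\kappa\in(0,1)$, and
$W>\kappa^r/2$ by \eqref{eq:area}. Since
$\PP(W\le\kappa^r/2)\to e^{-\Lambda}$, we conclude that
\begin{equation}\label{eq:sandwich}
\limsup_n\PP(S\le u)\le e^{-\Lambda}\le
\liminf_n\PP(S\le u+\varepsilon/u).
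\end{equation}

By Lemma~\ref{lem:reduce} there is a positive sequence $y_n\to0$ with
$\PP(|D_n-S|>y_n/u_0)\to0$. Shifting $u$ by $o(1/u_0)$ changes neither
$\varepsilon$ nor, by \eqref{eq:Lprop}, the limit $\Lambda$. Apply the left
inequality of \eqref{eq:sandwich} to the sequence $u+y_n/u_0$, and the right
one to $u-(y_n+2\varepsilon)/u_0$. This gives
$\PP(D_n\le u)\to e^{-\Lambda}$.

Finally, $\PP(D_n\le u)$ and $e^{-\Lambda_n(u)}$ are nondecreasing functions
of $u\in J_n$ with values in $[0,1]$. For each $k$ we have shown that their
difference tends to zero at the points where $e^{-\Lambda_n}$ equals
$1/k,\dots,(k-1)/k$. The supremum in Theorem~\ref{thm:limit} is thus at most
$1/k+o(1)$, and $k$ is arbitrary.\qed

\subsection{Proof of Theorem~\ref{thm:one}}

For large $n$ the $N$ points of $T$ are more than $2$ apart, so the
variables $Z(t)$, $t\in T$, are independent. Each is asymptotically standard
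normal by \eqref{eq:mgf}. Lemma~\ref{lem:reduce} gives
\begin{equation}\label{eq:d1}
\PP(D_n\le q)\to\max\{0,\,2\Phi(q)-1\}^N,\qquad q\in\R,
\end{equation}
and the first assertion follows from Slutsky's lemma.

For the second, put $\xi=\wh f-\E\wh f$ and divide $\R$ into closed cells
$\Gamma$ of length $h$. Let $p_\Gamma=\PP(\dist(X_1,\Gamma)\le h)$, so that
$p_\Gamma\le Ch$ and $\sum_\Gamma p_\Gamma\le3$. For $x\in\Gamma$ and
$j\le2$ we have $\E(h^j\xi^{(j)}(x))^2\le Cp_\Gamma/(nh^2)$. The inequality
$\sup_\Gamma g^2\le2h^{-1}\int_\Gamma(g^2+h^2g'^2)$ therefore yields
\begin{equation}\label{eq:cell}
\E\sup_\Gamma\,(\xi^2+h^2\xi'^2)\le Cp_\Gamma/(nh^2).
\end{equation}
By (F2) and because $f$ vanishes at infinity,
$|f(x)-c|\ge C^{-1}\min\{1,\dist(x,\M)\}$. Also $\E\wh f-f=O(h^2)$ and
$\E\wh f'-f'=O(h^2)$ uniformly. Hence $\wh f-c$ has the same strict sign as
$f-c$ on all cells with $d_\Gamma:=\dist(\Gamma,\M)\ge h$, except with
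probability at most
\[
\sum_{d_\Gamma\ge h}\frac{Cp_\Gamma}{nh^2\min\{1,d_\Gamma\}^2}
\le\frac C{nh^2}+\frac C{nh}\sum_{j\ge1}\frac1{(jh)^2}
=O\Big(\frac1{nh^3}\Big).
\]
The remaining cells form $N$ intervals of length at most $3h$, one around
each point of $\M$. On them $|f'|$ is bounded away from zero, and
$\E\sup\xi'^2=O(1/(nh^3))$ by \eqref{eq:cell}. So, with probability tending
to one, $\wh f-c$ is strictly monotone on each of these intervals, has
opposite signs at its two ends, and has no zeros elsewhere. Then
$\wh N=N$.\qed

\section{Appendix}

The following standard results were used above.

\medskip\noindent\textbf{(P) Poisson processes} (see Kingman, 1993).
Let $\Pi$ be a Poisson process on $\R^d$ with integrable intensity $m$, and
write $\Pi(g)=\sum_{y\in\Pi}g(y)$ for bounded measurable $g$. The
restrictions of $\Pi$ to disjoint sets are independent, intensities add
under independent superposition, and
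\[
\E\Pi(g)=\int gm,\qquad
\operatorname{Cov}(\Pi(g_1),\Pi(g_2))=\int g_1g_2m,\qquad
\log\E e^{\Pi(g)}=\int(e^g-1)m .
\]
The last formula determines the law of $\Pi$. Applied to $g+g_0$, it shows
that under the measure with density $e^{\Pi(g_0)}/\E e^{\Pi(g_0)}$ the
process is Poisson with intensity $e^{g_0}m$.

\medskip\noindent\textbf{(B) Bernstein's inequality}
(see Boucheron et al., 2013, Chapter 2).
For bounded measurable $g$, $n'\in\{n,\nu\}$ and $y>0$,
\[
\PP\bigg(\Big|\sum_{i=1}^{n'}g(X_i)-n\E g(X_1)\Big|\ge y\bigg)
\le2\exp\bigg(-\frac{y^2}{2n\E g^2(X_1)+\frac23\|g\|_\infty y}\bigg).
\]
The usual proof for $n'=n$ starts by bounding the cumulant generating
function by $n\E(e^{\theta g}-1-\theta g)(X_1)$. For $n'=\nu$ this bound is
an equality by (P), so the same proof applies.

\medskip\noindent\textbf{(BE) Berry--Esseen theorem}
(Sazonov, 1968; see also Bentkus, 2004).
Let $\zeta_1,\dots,\zeta_k$ be centered i.i.d.\ vectors in $\R^d$ whose sum
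has an invertible covariance matrix $\Sigma$. There is a constant $C_d$,
depending only on $d$, such that for every convex Borel set $F$,
\[
\big|\PP(\zeta_1+\dots+\zeta_k\in F)-\mathcal N(0,\Sigma)(F)\big|
\le C_d\,k\,\E|\Sigma^{-1/2}\zeta_1|^3 .
\]

\section*{References}

\begin{description}
\item Aldous, D. (1989): \emph{Probability Approximations via the Poisson
Clumping Heuristic}. Springer, New York.
\item Beliaev, D. and Hegde, A. (2026): High local maxima of stationary
smooth Gaussian fields. \emph{arXiv:2602.20434}.
\item Bentkus, V. (2004): A Lyapunov-type bound in $\R^d$. \emph{Teor.
Veroyatnost. i Primenen.} \textbf{49}, 400--410.
\item Berman, S.M. (1982): Sojourns and extremes of stationary processes.
\emph{Ann. Probab.} \textbf{10}, 1--46.
\item Bickel, P. and Rosenblatt, M. (1973): On some global measures of the
deviations of density function estimates. \emph{Ann. Statist.} \textbf{1},
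1071--1095.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013): \emph{Concentration
Inequalities}. Oxford University Press.
\item Chan, H.P. (2009): Maxima of moving sums in a Poisson random field.
\emph{Adv. in Appl. Probab.} \textbf{41}, 647--663.
\item Chang, X., Jiang, Y. and Hu, Q. (2026): Riemannian simultaneous
inference for tangent vector field regression. \emph{arXiv:2609.21910}.
\item Chen, L.H.Y. (1975): Poisson approximation for dependent trials.
\emph{Ann. Probab.} \textbf{3}, 534--545.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014): Gaussian
approximation of suprema of empirical processes. \emph{Ann. Statist.}
\textbf{42}, 1564--1597.
\item Diaconis, P. and Freedman, D. (1982): On the maximum difference
between the empirical and expected histograms for sums. \emph{Pacific J.
Math.} \textbf{100}, 287--327.
\item Kac, M. (1943): On the average number of real roots of a random
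algebraic equation. \emph{Bull. Amer. Math. Soc.} \textbf{49}, 314--320.
\item Kingman, J.F.C. (1993): \emph{Poisson Processes}. Oxford University
Press.
\item Lindgren, G. (1972): Local maxima of Gaussian fields. \emph{Ark. Mat.}
\textbf{10}, 195--218.
\item Mason, D. and Polonik, W. (2009): Asymptotic normality of plug-in
level set estimates. \emph{Ann. Appl. Probab.} \textbf{19}, 1108--1142.
\item Nardi, Y., Siegmund, D. and Yakir, B. (2008): The distribution of
maxima of approximately Gaussian random fields. \emph{Ann. Statist.}
\textbf{36}, 1375--1403.
\item Piterbarg, V.I. (1996): \emph{Asymptotic Methods in the Theory of
Gaussian Processes and Fields}. American Mathematical Society, Providence.
\item Qiao, W. (2021): Extremes of locally stationary Gaussian and chi
fields on manifolds. \emph{Stochastic Process. Appl.} \textbf{133},
166--192. \emph{arXiv:2005.07185}.
\item Qiao, W. and Polonik, W. (2018): Extrema of rescaled locally
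stationary Gaussian fields on manifolds. \emph{Bernoulli} \textbf{24},
1834--1859.
\item Qiao, W. and Polonik, W. (2019): Nonparametric confidence regions for
level sets: statistical properties and geometry. \emph{Electron. J. Stat.}
\textbf{13}, 985--1030. \emph{arXiv:1903.01430}.
\item Rabinowitz, D. and Siegmund, D. (1997): The approximate distribution
of the maximum of a smoothed Poisson random field. \emph{Statist. Sinica}
\textbf{7}, 167--180.
\item Rosenblatt, M. (1976): On the maximal deviation of $k$-dimensional
density estimates. \emph{Ann. Probab.} \textbf{4}, 1009--1015.
\item Sazonov, V.V. (1968): On the speed of convergence in the
multi-dimensional central limit theorem. \emph{Theory Probab. Appl.}
\textbf{13}, 188--191.
\item Siegmund, D. and Yakir, B. (2000): Tail probabilities for the null
distribution of scanning statistics. \emph{Bernoulli} \textbf{6}, 191--213.
\end{description}

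\end{document}
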